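# THE COST OF DEMAND UNCERTAINTY WITH MANY NESTED FARE CLASSES: CONSTANT-FACTOR FORMULAS AND BOOKING RULES FOR LOG-CONCAVE DEMANDS

Claude

*Autonomous unpublished manuscript*

We study seat allocation on one flight leg when demands are independent and low fares book first. A policy is measured by its loss, the expected cost of refused passengers and empty seats when each seat has a given opportunity cost. For demands with log-concave densities, we determine the smallest possible loss within a factor of 8 by a formula that involves only two-class problems. For normal demands the formula is elementary and the factor is 2, which is sharp. We also construct protection levels that add up Littlewood levels for suitably pooled demands. Their loss is at most twice the minimum for normal demands, where they have a closed form, and at most four times the minimum for demands with log-concave survival functions. These constants do not depend on the number of classes or on the fares. For arbitrary demands with finite means, the factor is at most logarithmic in the fare ratio. Neither EMSRa nor EMSRb has a constant factor. Finally, for normal demands, EMSRa never overprotects if no discount exceeds one half, and this threshold is exact. This settles a question of Brumelle and McGill. The normal results use the untruncated distribution, which permits negative sales.

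---

An airline that protects seats for late, high-fare passengers can err in two ways. It may refuse a passenger who would have paid more than the seat is worth, or it may fly the seat empty. Both errors would vanish if demand were known. Their expected cost is the part of revenue that seat inventory control can affect, and it is often a small part of the total. A method can therefore earn almost the optimal revenue while performing its own task badly.

Littlewood (1972) solved the problem for two fare classes. Curry (1990), Wollmer (1992) and Brumelle and McGill (1993) solved it for any number of classes with independent demands and low fares booking first. Let $f_1>f_2>\cdots$ be the fares and let $S_j$ be the total demand of the $j$ highest classes. Brumelle and McGill showed that protection levels are optimal if they satisfy

$$\Pr[S_1>p_1^*,\ldots,S_k>p_k^*]=f_{k+1}/f_1,\qquad k=1,2,\ldots. \tag{1}$$

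They pointed out that these equations give no explicit formulas, which makes it hard to compare the optimum with Belobaba's (1987) EMSRa method. They asked how EMSRa performs with more classes, and whether it always protects too few seats when demands are normal. Behind these questions lies a broader one: how much does uncertainty cost in the many-class problem, and can two-class calculations always come close to that cost?

Later work gives partial answers of two kinds. The first compares EMSRa or its successor EMSRb (Belobaba 1992) with the optimum numerically (Robinson 1995, Talluri and van Ryzin 2004, Takagi 2018). The second bounds performance over a family of instances. Examples are square-root bounds on the loss as demand and capacity grow (Cooper 2002) and worst-case fractions of total revenue (Ball and Queyranne 2009). Sharp orders of regret are known when fares arrive in a stationary mixture (Arlotto and Gurvich 2019, Besbes, Kanoria and Kumar 2025). We know of no result for model (1) that gives the minimum loss of each instance within a universal factor, or that gives an EMSR-type rule such a guarantee.

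The closest ideas come from serial inventory systems, whose optimality equations have the same form as (1) (van Houtum and Zijm 1991). Gallego and Zipkin (1999) bound the cost of such a system from above by cutting it into blocks and solving a newsvendor problem for each. Our upper bound is a fractional version of theirs. Shang and Song (2003) give other newsvendor bounds, and Levi et al. (2017) obtain constant factors for balancing policies of a different kind.

To state our results, suppose that seats for the $k$ highest classes have opportunity cost $v<f_k$. Let $\ell(Y,f)$ be the minimum loss in Littlewood's problem with a single demand $Y$ at fare $f$. Define

$$G_k(v)=\sum_{j=1}^k\big[\ell(S_j,f_j)-\ell(S_{j-1},f_j)\big]. \tag{2}$$

Each class is thus charged, at its own fare, for the risk that it adds to the classes above it. For normal demands this becomes

$$G_k(v)=\sum_{j=1}^k f_j\,\varphi(z_j)\big(\sqrt{t_j}-\sqrt{t_{j-1}}\big),\qquad t_j=\operatorname{Var}S_j,\quad z_j=\Phi^{-1}(1-v/f_j), \tag{3}$$

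where $\varphi$ and $\Phi$ are the standard normal density and distribution function. Under the assumptions of Section 1 we prove the following.

1. For log-concave densities, the minimum loss lies between $G_k$ and $8G_k$. For normal demands it lies between $G_k$ and $2G_k$, and both constants are sharp.
2. A pooled form of EMSRa has at most 2 times the minimum loss for normal demands, 4 times for log-concave survival functions, and $10+2\log_2(f_1/f_k)$ times for arbitrary demands with finite means. One vector of levels achieves this for every $k$, with $v=f_{k+1}$.
3. For normal demands, the corresponding ratio can be at least $\sqrt{k}/3$ for EMSRa. For EMSRb it is unbounded with only three classes.
4. For normal demands and $k\ge2$, EMSRa underestimates $p_k^*$ whenever $f_{k+1}\ge f_1/2$. For every smaller fare ratio it can overestimate.

Sections 1 and 2 set up the model and give a method for bounding the loss from below. Section 3 constructs the pooled levels, proves the main bounds and applies them to a fixed capacity and to serial systems. Section 4 treats the EMSR methods.

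## 1. NOTATION AND ASSUMPTIONS

There are $n$ classes with fares $f_1>\cdots>f_n>0$. The demands $X_1,\ldots,X_n$ are independent and have finite means $m_j$. Class $n$ books first and class 1 last. Seats are divisible. We write $S_j=X_1+\cdots+X_j$, with $S_0=0$ and $p_0=0$.

Let $s_j$ be the number of seats left when class $j$ begins to book. Under protection levels $p$,

$$s_{j-1}=\max\{s_j-X_j,\;p_{j-1}\}. \tag{4}$$

Class $j$ buys $y_j=s_j-s_{j-1}$ seats, and $d_j=X_j-y_j\ge0$ requests are refused. This is the usual booking process when demands are nonnegative, the levels are nondecreasing, and booking starts with an open class.

We use (4) for normal demands as well. Sales can then be negative, in which case the fare is refunded. Lemma 1 shows that (1) is exactly optimal under this convention. The results for nonnegative demands, which include truncated normal demands, do not depend on it.

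A demand is *log-concave* if it has a log-concave density. It is *IFR* (has increasing failure rate) if its survival function is log-concave on the real line. Log-concave demands are IFR, and both families are closed under independent sums (for IFR, see Barlow, Marshall and Proschan 1963).

Nondegenerate integer demands are not IFR in this sense, so they fall under our bound for arbitrary distributions. For integer demands and capacity, fractional levels cause no difficulty. Replacing every $p_j$ by $\lfloor p_j+U\rfloor$, with one uniform variable $U$ on $[0,1)$, commutes with (4) and preserves expected sales.

## 2. THE LOSS FUNCTION

Fix $k$ and a seat price $v\in(0,f_k)$. A *policy* for classes $1,\ldots,k$ chooses a number of seats $s$ and integrable sales $y_j\le X_j$. Each $y_j$ may depend only on $X_j,\ldots,X_k$, and the number of empty seats $s_0=s-\sum_j y_j$ must be nonnegative. The *loss* of the policy is

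$$L=\sum_{j=1}^k(f_j-v)Ed_j+vEs_0=\sum_{j=1}^k f_jEd_j+v(s-ES_k). \tag{5}$$

Expected revenue net of the seat cost $vs$ equals $\sum_j(f_j-v)m_j-L$. Hence $L$ is the expected shortfall from a seller who knows the demands and takes exactly $S_k$ seats.

Let $L_k^*(v)$ be the infimum of (5) over all policies. For protection levels $p$, let $L_k(p)$ be the loss of (4) with $s=p_k$ and $v=f_{k+1}$. This describes the situation in which class $k+1$ would buy every seat that is not protected.

When $k$ and $v$ are fixed, we read $f_{k+1}$ as $v$ and put $h_j=\ln(f_j/v)$. Thus $h_1>\cdots>h_k>h_{k+1}=0$.

Call an event $A$ of positive probability a *screen* if, for every $j\le k$, there is an event $A_{j-1}\supseteq A$ that is independent of $(X_j,\ldots,X_k)$ and satisfies $\Pr[A\mid A_{j-1}]\ge v/f_j$. Events may use auxiliary randomization. The next lemma reads (1) as a duality statement, in the spirit of information relaxation bounds (Brown, Smith and Sun 2010). Its second part contains the optimality theorem of Brumelle and McGill.

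**Lemma 1.** *Every screen satisfies*

$$L_k^*(v)\ge v\,E[S_k-ES_k\mid A]. \tag{6}$$

*If $p^*$ solves (1), then $p^*$ attains $L_k^*(v)$, and equality holds in (6) for $A=\{S_1>p_1^*,\ldots,S_k>p_k^*\}$.*

**Proof.** For any policy, $d_j$ is nonnegative and independent of $A_{j-1}$. Therefore

$$E[d_j\mid A]\le \frac{E[d_j;A_{j-1}]}{\Pr[A]}\le \frac{f_j}{v}Ed_j .$$

Also $\sum_jd_j=S_k-s+s_0\ge S_k-s$. Substitution in the second form of (5) gives (6).

Now use $p^*$ with $s=p_k^*$, and let $A_j=\{S_i>p_i^*\text{ for }1\le i\le j\}$. By (1), $\Pr[A_k\mid A_{j-1}]=v/f_j$. Recursion (4) gives $s_j\ge p_l^*-(S_l-S_j)$ for $j\le l\le k$. If $d_j>0$, then $s_j-X_j<p_{j-1}^*$, so $S_l-S_{j-1}>p_l^*-p_{j-1}^*$ for all these $l$. Thus $d_j$ vanishes on $A_{j-1}\setminus A_k$. Moreover, $s_0=\max_{0\le l\le k}(p_l^*-S_l)$ vanishes on $A_k$. Every inequality above is therefore an equality. ∎

### 2.1. The Two-Class Loss

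For an integrable $Y$ and a fare $f>v$, define

$$\ell(Y,f)=\min_x\{fE(Y-x)^++v(x-EY)\}=\min_x\{(f-v)E(Y-x)^++vE(x-Y)^+\}. \tag{7}$$

A minimizer is called a *Littlewood level*. It is characterized by $\Pr[Y>x]\le v/f\le\Pr[Y\ge x]$.

Write $Y=q_Y(\mathcal E)$ in distribution, where $q_Y$ is nondecreasing and $\mathcal E$ is a standard exponential variable. The *upper $e^{-h}$ fraction* of $Y$ is the distribution of $q_Y(h+\mathcal E)$. Put

$$c(Y,h)=Eq_Y(h+\mathcal E)-EY .$$

We use the standard properties of tail means (see Rockafellar and Uryasev 2002). The quantity $c(Y,h)$ is the maximum of $E[Y\mid A]-EY$ over events of probability $e^{-h}$, and

$$\ell(Y,f)=v\,c\big(Y,\ln(f/v)\big). \tag{8}$$

It is continuous and nondecreasing in $h$, with $c(Y,0)=0$. It is subadditive in $Y$, and additive for nondecreasing functions of a common variable.

**Lemma 2.**

*(a) If $Y$ and $Y'$ are independent, then $c(Y+Y',h+h')\ge c(Y,h)+c(Y',h')$.*

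*(b) The ratio $c(Y,h)/(e^h-1)$ is nonincreasing in $h$.*

*(c) If $Y$ is IFR, then $c(Y,h)/h$ is nonincreasing in $h$.*

**Proof.** For (a), intersect independent maximizing events. For (b), divide the second form of (7) by $f-v$. For (c), the IFR property makes $q_Y$ concave, so $c(Y,\cdot)$ is concave and vanishes at zero. ∎

For a set $J$ of classes, write $X_J=\sum_{j\in J}X_j$.

**Corollary 1.** *Let $J_1,J_2,\ldots$ be disjoint nonempty subsets of $\{1,\ldots,k\}$. Suppose that $g_l\ge0$ and*

$$\sum_{l:\,\max J_l\ge j}g_l\le h_j\qquad\text{for every }j\le k. \tag{9}$$

*Then $L_k^*(v)\ge v\sum_l c(X_{J_l},g_l)$.*

**Proof.** For each $l$, choose an event of probability $e^{-g_l}$ that attains $c(X_{J_l},g_l)$. It depends only on $X_{J_l}$ and its own randomization, so these events are independent. Let $A$ be their intersection, and let $A_{j-1}$ be the intersection of those with $\max J_l<j$. By (9), $A$ is a screen. Apply (6). ∎

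## 3. POOLED PROTECTION LEVELS

EMSRa computes a Littlewood level for each class and adds the results. EMSRb merges the classes and computes one level. The construction below chooses the amount of merging.

Form one pool for each $j\le k$, and charge all overflow from pool $j$ at fare $f_j$. A class may be spread over the pools whose fare is at least its own. A *pooling* is thus an array $w_{ji}\ge0$, $j\le i\le k$, with $\sum_{j\le i}w_{ji}=1$ for each $i$. Pool $j$ has demand $Y_j=\sum_{i=j}^k w_{ji}X_i$. Define

$$B_k(v)=\min_w\sum_{j=1}^k\ell(Y_j,f_j). \tag{10}$$

Take a minimizing pooling for $v=f_{k+1}$, and let $x_j$ be a Littlewood level for $Y_j$ at fare $f_j$. The *pooled protection level* is

$$\tilde p_k=x_1+\cdots+x_k. \tag{11}$$

The pools serve only to compute this number. Bookings follow (4), and different values of $k$ may use different poolings.

**Theorem 1.** *For arbitrary independent demands with finite means, $L_k(\tilde p)\le B_k(f_{k+1})$ for every $k<n$. If demands are nonnegative, then $0\le\tilde p_1\le\cdots\le\tilde p_{n-1}$.*

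**Proof.** For real $s$ and $k\le n$, put

$$P_k(s)=\inf\Big\{\sum_{j\le k}f_jE(Y_j-x_j)^+:\ w\text{ a pooling},\ \sum_jx_j=s\Big\}.$$

The objective is jointly convex in $(w,x)$, so $P_k$ is convex. It is also finite and nonincreasing. By (7),

$$B_k(v)=\inf_s\{P_k(s)+v(s-ES_k)\}, \tag{12}$$

and $\tilde p_k$ attains this infimum when $v=f_{k+1}$.

Let $D_k(s)=\sum_{j\le k}f_jEd_j$ under $\tilde p$, starting from $s_k=s$. We show by a policy improvement argument that

$$D_k(s)\le P_k(s)\qquad\text{for all }s. \tag{13}$$

For $k=1$, both sides equal $f_1E(X_1-s)^+$. Assume (13) for $k-1$. Then

$$D_k(s)\le E\big[f_kd_k+P_{k-1}(s-X_k+d_k)\big],\qquad d_k=(\tilde p_{k-1}-s+X_k)^+ .$$

The convex function $P_{k-1}(u)+f_ku$ is minimized at $\tilde p_{k-1}$. Hence $d_k$ minimizes the expression in brackets among all nonnegative choices.

Fix any $(w,x)$ that is feasible for $P_k(s)$, and compare $d_k$ with $d'=(w_{kk}X_k-x_k)^+$. We have

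$$s-X_k+d'\ge\sum_{j<k}(x_j-w_{jk}X_k).$$

Restrict $w$ to the first $k-1$ classes and give pool $j$ the allotment $x_j-w_{jk}X_k$. By independence and the monotonicity of $P_{k-1}$,

$$P_{k-1}(s-X_k+d')\le\sum_{j<k}f_jE\big[(Y_j-x_j)^+\mid X_k\big].$$

Add $f_kd'$, take expectations, and minimize over $(w,x)$. This proves (13). The first assertion now follows from (5) and (12).

Suppose that demands are nonnegative. We claim that

$$\tilde p_{k-1}\text{ minimizes }P_k(s)+f_ks. \tag{14}$$

For $k=1$, the function is $f_1E\max\{X_1,s\}$, which is minimized at zero. For $k>1$, take $(w,x)$ feasible for $P_k(s)$ and put $u=\sum_{j<k}(x_j-w_{jk}m_k)$. Jensen's inequality in $X_k$ gives

$$\sum_jf_jE(Y_j-x_j)^++f_ks\ \ge\ P_{k-1}(u)+f_k(w_{kk}m_k-x_k+s)=P_{k-1}(u)+f_k(u+m_k).$$

The right side is smallest at $u=\tilde p_{k-1}$. On the other hand, taking $w_{kk}=1$ and $x_k=0$ shows that $P_k(\tilde p_{k-1})\le P_{k-1}(\tilde p_{k-1})+f_km_k$. This proves (14). Since $\tilde p_k$ minimizes $P_k(s)+f_{k+1}s$ and $f_{k+1}<f_k$, it follows that $\tilde p_k\ge\tilde p_{k-1}$. ∎

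The next theorem shows that no policy can do much better than $B_k$. Its proof groups the classes so that the same groups serve both as pools and as the components of a screen.

**Theorem 2.** *For every $k$ and $v\in(0,f_k)$, we have $B_k(v)\le K\,L_k^*(v)$, where*

*(a) $K=4$ if the demands are IFR;*

*(b) $K=10+2\log_2(f_1/f_k)$ for arbitrary demands with finite means, and $K=6$ suffices if $f_1\le2v$.*

*Consequently $L_k(\tilde p)\le K\,L_k^*(f_{k+1})$ for every $k<n$.*

**Proof.** (a) For $l=0,1,\ldots$, put $H_l=2^{-l}h_1$ and $J_l=\{j\le k:H_{l+1}<h_j\le H_l\}$. Assign each nonempty group wholly to the pool of its highest fare. By (8) and Lemma 2(c),

$$B_k(v)\le v\sum_lc(X_{J_l},H_l)\le4v\sum_lc(X_{J_l},H_l/4). \tag{15}$$

Set $g_l=H_l/4$. For $j\in J_l$, the sum in (9) is at most $\sum_{i\ge l}H_i/4=H_{l+1}<h_j$. By Corollary 1, the right side of (15) is at most $4L_k^*(v)$.

(b) Group the classes with $f_j\le2v$ in the same way, now with $H_l=2^{-l}\ln2$. Condition (9) again holds. By Lemma 2(b), the factor 4 is replaced by

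$$\frac{e^{H_l}-1}{e^{H_l/4}-1}\le1+2^{1/4}+2^{1/2}+2^{3/4}<6 .$$

These groups therefore contribute at most $6L_k^*(v)$ to (10).

Each remaining class has $\delta_j=f_j/v-1>1$, and so $f_k/(2v)\le\delta_j\le f_1/v$. These classes can be divided into at most $2+\log_2(f_1/f_k)$ groups of the form $J=\{j:\delta\le\delta_j<2\delta\}$. Pooled at its highest fare, such a group contributes at most

$$v\,c(X_J,\ln(1+2\delta))\le2v\,c(X_J,\ln(1+\delta))\le2L_k^*(v).$$

The first inequality is Lemma 2(b). The second is Corollary 1 applied to the single group $J$. Adding the contributions proves (b). The last assertion follows from Theorem 1. ∎

### 3.1. A Formula for the Minimum Loss

Write $Y\preceq Y'$ if $q_{Y'}-q_Y$ is nondecreasing. This is the dispersive order. In that case $Y'=Y+\Delta$ in distribution, where $Y$ and $\Delta$ are nondecreasing functions of one variable, and

$$c(Y',h)-c(Y,h)=c(\Delta,h)\quad\text{is nondecreasing in }h. \tag{16}$$

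We use the following theorem of Lewis and Thompson (1981). If $Y\preceq Y'$ and $X$ is log-concave and independent of both, then $X+Y\preceq X+Y'$. Taking $Y$ constant shows that $S_i\preceq S_j$ for $i\le j$ when demands are log-concave.

**Theorem 3.** *If the demands are log-concave, then for every $k$ and $v\in(0,f_k)$,*

$$G_k(v)\le L_k^*(v)\le B_k(v)\le8\,G_k(v).$$

**Proof.** The middle inequality is Theorem 1 with $f_{k+1}=v$. Shifting a demand changes none of the three quantities, so assume that all means are zero.

*Lower bound.* The demands have densities, so (1) has a solution. Let $A_j$ be the events in the second part of the proof of Lemma 1. Let $U_j$ have the distribution of $S_j$ given $A_{j-1}$, and let $V_j$ have the distribution of $S_j$ given $A_j$, with $V_0=0$. Then $U_j=V_{j-1}+X_j$ with independent summands, and $V_j$ is the upper $f_{j+1}/f_j$ fraction of $U_j$. By induction, $U_j$ and $V_j$ are log-concave for $j\ge1$.

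Since $q_{U_j}$ is concave, the difference $q_{U_j}(x)-q_{U_j}(x+h_j-h_{j+1})$ is nondecreasing in $x$. Thus $V_j\preceq U_j$. The theorem of Lewis and Thompson then gives $V_j\preceq U_j\preceq S_j$ by induction.

Let $T(Y,h)=EY+c(Y,h)$, and put $\tau_0=0$ and

$$\tau_j=T(U_j,h_j)=T(V_j,h_{j+1}).$$

By Lemma 1, $v\tau_k=vEV_k=L_k^*(v)$. Write $S_{j-1}=V_{j-1}+\Delta$ as in (16), independently of $X_j$. Subadditivity gives

$$T(S_j,h_j)\le T(U_j,h_j)+T(\Delta,h_j)=\tau_j+T(S_{j-1},h_j)-\tau_{j-1}.$$

Multiply by $v$, use (8), and sum over $j$. The result is $G_k(v)\le L_k^*(v)$.

*Upper bound.* Define a continuous nondecreasing function $\Theta$ on $[0,h_1]$ by $\Theta(0)=0$ and

$$\Theta(b)-\Theta(a)=c(S_j,b)-c(S_j,a)\qquad\text{for }h_{j+1}\le a\le b\le h_j .$$

Rearranging the sum (2) shows that $v\Theta(h_1)=G_k(v)$.

Take $H_l$ and $J_l$ from the proof of Theorem 2(a). Let $Q_l$ be the total demand of the classes with $h_j>H_l$, so that $Q_0=0$ and $Q_{l+1}=Q_l+X_{J_l}$. Every $S_j$ that defines $\Theta$ on $[0,H_l]$ satisfies $Q_l\preceq S_j$. Applying (16) on each piece of the interval gives

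$$c(Q_l,H_l)-c(Q_l,H_{l+2})\le\Theta(H_l)-\Theta(H_{l+2}).$$

Combine this with Lemma 2(a):

$$\begin{aligned}c(X_{J_l},H_l/4)&\le c(Q_{l+1},H_{l+1})-c(Q_l,H_{l+2})\\&\le\big[c(Q_{l+1},H_{l+1})-c(Q_l,H_l)\big]+\big[\Theta(H_l)-\Theta(H_{l+2})\big].\end{aligned}$$

Sum over $l\ge0$. The first brackets telescope to zero, because $Q_0=0$ and $c(S_k,h)\to0$ as $h\to0$. The second brackets sum to $\Theta(H_0)+\Theta(H_1)\le2G_k(v)/v$. Inequality (15) now gives $B_k(v)\le8G_k(v)$. ∎

### 3.2. Normal Demands

Let $X_j$ be normal with variance $\sigma_j^2>0$, and let $Z$ be a standard normal variable. With $t_j$ and $z_j$ as in (3), put

$$a_j=f_j\varphi(z_j)=v\,c(Z,h_j)\quad(j\le k),\qquad a_{k+1}=0 .$$

A normal demand $Y$ with standard deviation $\omega$ has loss $\ell(Y,f_j)=a_j\omega$ and Littlewood level $EY+\omega z_j$. This turns (2) into (3).

Draw the lower convex hull of the points $(t_j,a_{j+1}^2)$, $j=0,\ldots,k$. Write its slope on $[t_{j-1},t_j]$ as $-\beta_j^2$, so that $\beta_1\ge\cdots\ge\beta_k>0$. Set

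$$u_j=\frac1{\beta_j}-\frac1{\beta_{j-1}},\qquad\omega_j=u_ja_j,\qquad\text{where }1/\beta_0=0 .$$

**Theorem 4.** *For normal demands, with $v=f_{k+1}$, the pooled protection level can be taken to be*

$$\tilde p_k=\sum_{j=1}^k(m_j+\omega_jz_j). \tag{17}$$

*For every $k<n$,*

$$G_k(v)\le L_k^*(v)\le L_k(\tilde p)\le B_k(v)=\sum_{j=1}^k\beta_j\sigma_j^2\le2\,G_k(v). \tag{18}$$

*Over all normal instances, the infimum of $L_k^*/G_k$ is 1 and the supremum is 2.*

The EMSRa level is $\sum_j(m_j+\sigma_jz_j)$. Formula (17) changes only the weights, and the hull that supplies them takes $O(k)$ operations.

**Proof.** The height of the hull at $t_{j-1}$ is $\alpha_j^2=\sum_{i\ge j}\beta_i^2\sigma_i^2$. Hence $\alpha_j\le a_j$. Equality holds whenever $u_j>0$, because the hull then has a vertex at $t_{j-1}$.

For any pooling, the Cauchy–Schwarz inequality gives

$$\sum_ja_j\Big(\sum_{i\ge j}w_{ji}^2\sigma_i^2\Big)^{1/2}\ge\sum_j\sum_{i\ge j}w_{ji}\beta_i\sigma_i^2=\sum_i\beta_i\sigma_i^2 .$$

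The array $w_{ji}=u_j\beta_i$ is a pooling. It gives pool $j$ the standard deviation $u_j\alpha_j=\omega_j$, and its total loss is $\sum_ju_j\alpha_j^2=\sum_i\beta_i\sigma_i^2$. It is therefore optimal. This proves (17) and the formula for $B_k$.

The last inequality in (18) is of Hardy type. Let $\beta(s)=\beta_j$ and $a(s)=a_j$ on $(t_{j-1},t_j]$. Then $\int_s^{t_k}\beta^2\le a(s)^2$, and

$$B_k=\int_0^{t_k}\!\int_s^{t_k}\frac{\beta(r)}r\,dr\,ds\le\int_0^{t_k}a(s)\Big(\int_s^\infty\frac{dr}{r^2}\Big)^{1/2}ds=\int_0^{t_k}\frac{a(s)}{\sqrt s}\,ds=2G_k .$$

The other inequalities follow from Theorems 1 and 3.

For $k=1$ we have $L_k^*=G_k$. To approach the ratio 2, fix $\gamma>1$ and choose $t_j=\gamma^j$ and $h_j=N\gamma^{-j}$ for $1\le j\le k$. Since $c(Z,h)\sim\sqrt{2h}$ as $h\to\infty$,

$$G_k\sim v\sqrt{2N}\,\big[1+(k-1)(1-\gamma^{-1/2})\big]\qquad\text{as }N\to\infty .$$

Apply Corollary 1 to single classes, with $g_j=h_j-h_{j+1}$. Here $g_j\ge(1-1/\gamma)h_j$ and $\sigma_j^2\ge(1-1/\gamma)t_j$, so

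$$L_k^*\ge(1-o(1))\,v\sqrt{2N}\,k(1-1/\gamma).$$

Let $N\to\infty$ and then $k\to\infty$. The resulting lower bound on $L_k^*/G_k$ tends to $1+\gamma^{-1/2}$, which tends to 2 as $\gamma\downarrow1$. ∎

### 3.3. Applications of the Bounds

**A fixed capacity.** Let demands be nonnegative and let the cabin have $C$ seats. Write $R^*(C)$ for the optimal expected revenue. Write $\tilde R(C)$ for the expected revenue of the pooled levels, where class $j$ is closed if $C<\tilde p_{j-1}$. The revenue available when demands equal their means is

$$F(C)=\max\Big\{\sum_jf_jy_j:\ 0\le y_j\le m_j,\ \sum_jy_j\le C\Big\}.$$

Put $f_{n+1}=0$. Below, a supremum over $(k,v)$ is taken over $k\le n$ and $f_{k+1}<v<f_k$.

**Corollary 2.** *For nonnegative demands,*

$$\sup_{C\ge0}\,[F(C)-\tilde R(C)]\le K\sup_{C\ge0}\,[F(C)-R^*(C)],$$

*with $K=4$ for IFR demands and $K=10+2\log_2(f_1/f_n)$ in general. For nonnegative log-concave demands, both suprema lie between $\sup_{k,v}G_k(v)$ and $8\sup_{k,v}G_k(v)$.*

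**Proof.** Given $C$, let $k\le n$ be the largest index with $\tilde p_{k-1}\le C$. The levels are nondecreasing, so classes $k+1,\ldots,n$ buy nothing and the others follow (4).

Let $-v$ be the right derivative of $P_k$ at $C$. By (14), $v\le f_k$. If $k<n$, then $C<\tilde p_k$ gives $v\ge f_{k+1}$, and if $k=n$, then $v\ge0$. The point $C$ attains the infimum in (12), which we also use to define $B_k$ at the endpoints. By (13),

$$\tilde R(C)\ge\sum_{j\le k}f_jm_j-P_k(C)=vC+\sum_{j\le n}(f_j-v)^+m_j-B_k(v)\ge F(C)-B_k(v).$$

Since $B_k$ is concave, its values at the endpoints do not exceed its supremum over $(f_{k+1},f_k)$. Thus $\sup_C(F-\tilde R)\le\sup_{k,v}B_k(v)$.

Conversely, given $(k,v)$, take $C=ES_k$. Under any policy, classes $k+1,\ldots,n$ pay at most $v(C-s_k)$. Condition on their demands and apply the definition of $L_k^*(v)$ to the remaining classes. This gives $R^*(C)\le F(C)-L_k^*(v)$. Thus $\sup_C(F-R^*)\ge\sup_{k,v}L_k^*(v)$. Theorems 2 and 3 complete the proof. ∎

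The corollary compares the largest gaps over all capacities. It does not assert the same ratio at each capacity separately.

**Serial inventory systems.** Consider the system of Clark and Scarf (1960) with $k$ stages, in which stage 1 serves customers. Let the local holding costs be $\eta_1>\cdots>\eta_k>0$ and the backorder cost be $v$. Take $X_j$ to be minus the lead-time demand at stage $j$, take $p_j$ to be minus its echelon base-stock level, and put $f_j=v+\eta_j$.

Then (4) is the standard steady-state recursion for minus the echelon inventory positions. The stock on hand at stage $j$ is $d_j$, and the backlog is $s_0$. Hence (5) is the average holding and backorder cost, excluding stock in transit. By Theorems 3 and 4, formula (2) gives the optimal value of this cost within a factor of 8 for log-concave lead-time demands, and within a factor of 2 for normal ones.

The proof of Theorem 2 uses only whole groups of consecutive classes, so it also covers the decomposition bound of Gallego and Zipkin. That bound is at most 4 times the optimal cost for log-concave demands. It is at most 6 times the optimal cost for arbitrary demands with finite means when $v\ge\eta_1$. None of these factors depends on the number of stages.

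## 4. COMPARISON WITH THE EMSR METHODS

Demands are normal throughout this section. Table I applies (17) to the six examples of Brumelle and McGill, in which $f_1=1$, $(m_1,m_2)=(40,60)$ and $(\sigma_1,\sigma_2)=(16,24)$. The EMSRa and optimal columns are theirs and come from discretized distributions. The pooled levels are rounded to the nearest seat.

**Table I.** Protection Level $p_2$ in Six Three-Class Examples

| $f_3$ | $f_2$ | EMSRa | Pooled | Optimal |
|---|---|---|---|---|
| 0.6 | 0.7 | 70 | 78 | 80 |
| 0.6 | 0.8 | 80 | 88 | 87 |
| 0.6 | 0.9 | 86 | 93 | 91 |
| 0.7 | 0.8 | 64 | 73 | 75 |
| 0.7 | 0.9 | 73 | 83 | 82 |
| 0.8 | 0.9 | 57 | 69 | 70 |

Neither standard method has a guarantee like (18). To see this, note that $s_0\ge p_k-S_k$, so all protection levels satisfy

$$L_k(p)\ge f_{k+1}(p_k-ES_k). \tag{19}$$

**EMSRa with many classes.** Let $f_{k+1}=1$, let $f_1,\ldots,f_k$ lie in $[3,4]$, and let every $\sigma_j$ equal 1. Each $z_j$ exceeds $0.43$, so EMSRa loses at least $0.43k$ by (19). Placing all demand in pool 1 gives $L_k^*\le a_1\sqrt k\le1.28\sqrt k$. The ratio is at least $\sqrt k/3$.

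**EMSRb with three classes.** EMSRb uses the Littlewood level of $S_k$ at the average fare, weighted by mean demands. Let the fares be $(5,1+\varepsilon,1)$, with $m_1=m_2>0$, $\sigma_1=\varepsilon$ and $\sigma_2=1$. The average fare exceeds 3, so EMSRb loses at least $0.43$ by (19). Separate pools give $L_2^*\le a_1\varepsilon+a_2$, which tends to zero with $\varepsilon$. The ratio is unbounded.

### 4.1. When EMSRa Underestimates the Protection Levels

EMSRa protects too few seats in every row of Table I. Brumelle and McGill showed that this pattern can fail for exponential demands and left the normal case open. That EMSRa ignores risk pooling among similar fares is well known (Talluri and van Ryzin 2004), and this effect gives part (b) of Theorem 5. Part (a) rests on a skewness property of the conditional distributions in (1).

Call $Y$ *right-skewed* if $Y=g(Z)$ in distribution for some convex, strictly increasing function $g$.

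**Lemma 3.** *Right-skewness is preserved by adding an independent normal variable and by passing to an upper fraction.*

**Proof.** Ehrhard (1983) proved that, for the standard Gaussian measure $\mu$, nonempty convex sets $M$ and $M'$, and $0\le\theta\le1$,

$$\Phi^{-1}\big(\mu(\theta M+(1-\theta)M')\big)\ge\theta\,\Phi^{-1}(\mu(M))+(1-\theta)\,\Phi^{-1}(\mu(M')).$$

The sets $M_x=\{(z,z'):g(z)+\sigma z'\le x\}$ are convex, and $\theta M_x+(1-\theta)M_y\subseteq M_{\theta x+(1-\theta)y}$. Hence $x\mapsto\Phi^{-1}(\mu(M_x))$ is concave. It is an increasing bijection of the real line. Its inverse is therefore convex, and it maps $Z$ to the distribution of the sum.

The upper $\rho$ fraction of $g(Z)$ is $g(\psi(Z))$, where $1-\Phi(\psi(z))=\rho(1-\Phi(z))$. It suffices to show that $\psi$ is convex. Let $\lambda=\varphi/(1-\Phi)$, so that $\lambda'(x)=\lambda(x)(\lambda(x)-x)$. Differentiation gives $\psi'(z)=\lambda(z)/\lambda(\psi(z))$ and

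$$(\ln\psi')'(z)=\lambda(z)\left[\frac{\psi(z)}{\lambda(\psi(z))}-\frac z{\lambda(z)}\right].$$

The function $x/\lambda(x)$ has derivative $E[((Z-x)^+)^2]/\varphi(x)>0$, and $\psi(z)\ge z$. The bracket is therefore nonnegative. ∎

**Theorem 5.** *Let demands be independent and normal with positive variances.*

*(a) If $k\ge2$ and $f_{k+1}\ge f_1/2$, the EMSRa level is strictly smaller than $p_k^*$.*

*(b) For any variances and any $f_3<f_1/2$, the EMSRa level is strictly larger than $p_2^*$ when $f_2$ is sufficiently close to $f_1$.*

**Proof.** Assume that the means are zero, and put $v=f_{k+1}$.

(a) Here $z_1\le0$ and $z_j<0$ for $j\ge2$. Let $U_j$ and $V_j$ be as in the proof of Theorem 3. By Lemma 3, they are right-skewed for $j\ge1$. Define $b_j$ by $\Pr[U_j>b_j]=v/f_j$. Then $b_1=\sigma_1z_1$ and $b_k=p_k^*$.

For $j\ge2$, write $V_{j-1}=g(Z)$. Since $\Pr[V_{j-1}>b_{j-1}]=v/f_j$, we have $b_{j-1}=g(z_j)$. Let $\kappa>0$ be a subgradient of $g$ at $z_j$. With an independent standard normal $Z'$,

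$$U_j=g(Z)+\sigma_jZ'\ge b_{j-1}+\kappa(Z-z_j)+\sigma_jZ' .$$

Comparing quantiles and using $z_j<0$, we obtain

$$b_j\ge b_{j-1}+\Big(\sqrt{\kappa^2+\sigma_j^2}-\kappa\Big)z_j>b_{j-1}+\sigma_jz_j .$$

Summation gives $p_k^*>\sum_j\sigma_jz_j$, which is the EMSRa level.

(b) Here $z_1>0$. By (1), $\Pr[S_2>p_2^*]\ge f_3/f_1$, so $p_2^*\le z_1\sqrt{\sigma_1^2+\sigma_2^2}$. As $f_2\uparrow f_1$, the EMSRa level tends to the strictly larger number $(\sigma_1+\sigma_2)z_1$. ∎

All six examples in Table I have $f_3\ge0.6f_1$, so they fall within the fare range of part (a). By contrast, take fares $(1,0.9,0.3)$ and $\sigma_1=\sigma_2=\sigma$. EMSRa then protects more than $0.95\sigma$ seats above mean demand, while the optimal policy protects less than $0.75\sigma$ above it.

## 5. SUMMARY

With independent log-concave demands and low fares booking first, two-class calculations determine the minimum loss within a universal factor, however many classes there are. Adding Littlewood levels for optimally pooled demands gives a policy within a universal factor of that minimum. In the untruncated normal model both factors are 2, and the formula and the policy are explicit. In the same model, EMSRa never overprotects when no discount exceeds one half, and it can overprotect at any deeper discount.

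The guarantees concern the loss at a given seat price or, for nonnegative demands, the largest gap over all capacities. For other than normal demands, the pooled levels require a convex program, and we claim no computational advantage over dynamic programming. The constants 1 and 2 in the normal loss formula are sharp. We have not shown that the other constants are, including the factor 2 for the pooled policy itself.
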